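# Rounds versus States in Worst-case Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In worst-case adaptive submodular maximization, a policy selects items and an adversary decides their states. The known greedy policy waits for feedback after every selection. We determine how much of this waiting is necessary when there are $n$ items with $d$ states each. Suppose that the utility is worst-case monotone, worst-case submodular and minimally dependent. For every fixed integer $s\ge1$ and $\epsilon>0$, we give a randomized polynomial-time policy that uses $d^{1/s+\epsilon}\operatorname{polylog}n$ rounds of feedback. Against an adversary who chooses states after seeing each batch, it achieves a $(1-\epsilon)/(sp+1)$ approximation to the fully adaptive optimum under a $p$-system constraint, and a $(1-\epsilon)(1-e^{-1/s})$ approximation under a cardinality constraint. The latter is tight. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the polynomial-time approximation threshold with $d^{\alpha}\operatorname{polylog}n$ rounds is exactly $1-e^{-1/\lceil1/\alpha\rceil}$, for every $\alpha>0$ whose reciprocal is not an integer. Our main tool is a sampling theorem for batches that are labeled by an adversary. Its proof uses the minimum fragments of Park and Pham.

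## 1. Introduction

Many sequential decision problems ask for a set of items whose states are revealed only after selection. Examples are diagnostic tests and their outcomes, or data points and their labels. Golovin and Krause (2011) showed that a diminishing-returns condition makes the greedy policy near-optimal on average. Tang (2021) found a counterpart for the worst case, called *worst-case submodularity*. Under this condition, a greedy policy guarantees a $1/(p+1)$ fraction of the best worst-case utility under a $p$-system constraint, and a $1-1/e$ fraction under a cardinality constraint.

That policy observes every state before it makes the next selection. When an observation is a laboratory test or a labeling job, the waiting time can dominate all other costs. In the average case the waiting is largely avoidable, since polylogarithmically many batches give a $1-1/e-\epsilon$ approximation (Esfandiari et al. 2021). The worst case has an additional difficulty: the states within a batch can be coordinated so that its items duplicate one another. This leads to two questions.

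*How many rounds of feedback are needed to retain the worst-case guarantee of the greedy policy?*

*What is the best guarantee when fewer rounds are available?*

Both answers are governed by the number $d$ of states per item. We work under the three assumptions of Tang (2021): worst-case monotonicity, worst-case submodularity and minimal dependency. The adversary may choose the states of each batch after seeing it. For deterministic policies, this is the usual worst case over realizations.

We show that $d^{1+\epsilon}\operatorname{polylog}n$ rounds recover both greedy guarantees up to a factor $1-\epsilon$. More generally, $d^{1/s+\epsilon}\operatorname{polylog}n$ rounds give, up to the same factor, the ratio $1/(sp+1)$ for $p$-systems and $1-e^{-1/s}$ for cardinality constraints (Theorems 1 and 2). Our policy is randomized and runs in polynomial time. Deterministic policies with the same guarantees exist (Corollary 1), but in general they cannot be implemented with polynomially many oracle calls (Proposition 1).

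For cardinality constraints we prove a matching hardness result, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 5). The best polynomial-time ratio is therefore a step function of the exponent of $d$.

| Rounds $d^\alpha\operatorname{polylog}n$ | Approximation threshold |
|---|---|
| $\alpha>1$ | $1-e^{-1}\approx0.632$ |
| $1/2<\alpha<1$ | $1-e^{-1/2}\approx0.393$ |
| $1/3<\alpha<1/2$ | $1-e^{-1/3}\approx0.283$ |
| $1/s<\alpha<1/(s-1)$ | $1-e^{-1/s}$ |

A polynomial dependence on $d$ is needed even with unlimited computation: for $s\ge2$ and $\alpha<1/(s-1)$, no policy guarantees a constant ratio above $1/s$ (Theorem 4).

## 2. Related Works

Guillory and Bilmes (2010) and Golovin and Krause (2011) studied worst-case cover problems. Tang (2021) introduced the model used here, and Yuan and Tang (2022) extended it to cover and budget constraints. All of these policies are fully adaptive. We are not aware of an earlier sublinear bound on the number of rounds for general worst-case submodular functions.

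Batch policies for the average case were studied by Chen and Krause (2013), Agarwal et al. (2019), Esfandiari et al. (2021) and Tang and Yuan (2021). The closest result is the $O(\log n\log k)$-round policy of Esfandiari et al. for selecting $k$ items. These analyses use the fact that states are drawn from a prior. Incidence geometries were used for lower bounds on passes and rounds by Chakrabarti and Wirth (2016) and Agarwal et al. (2019).

Our policy combines the descending thresholds of Badanidiyuru and Vondrák (2014), the sample-and-prune idea of Kumar et al. (2013), and the random feasible sequences of Balkanski et al. (2019). The new part is its analysis. Theorem 3 is related to sample compression (Littlestone and Warmuth 1986) and to the sampling lemma of Clarkson (1995). It differs from adversarially robust sampling (Ben-Eliezer and Yogev 2020, Alon et al. 2021), which bounds sample sizes by the complexity of a given set system. The proof uses the sunflower lemma of Erdős and Rado (1960) and the minimum fragments from the proof of the Kahn–Kalai conjecture by Park and Pham (2024), which builds on Alweiss et al. (2021).

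## 3. Preliminaries

We write $[m]=\{1,\dots,m\}$. Constants in $O(\cdot)$ and exponents in $\operatorname{polylog}$ may depend on the fixed parameters $s$ and $\epsilon$.

### 3.1. Items and States

There is a set $E$ of $n\ge2$ items, a set $O$ of $d$ states, and a nonempty set $U^+\subseteq O^E$ of possible realizations. States may be arbitrarily dependent. We identify a realization with its set of item–state *pairs*. A *partial realization* $\psi$ is a subset of some $\phi\in U^+$, and $\operatorname{dom}(\psi)$ is its set of items. For $e\notin\operatorname{dom}(\psi)$, let $O(e,\psi)$ be the set of states $o$ for which $\psi\cup\{(e,o)\}$ is a partial realization.

### 3.2. Policy and Worst-case Submodularity

*Minimal dependency* means that the utility of the selected items depends only on their own states. We may therefore write it as $f(\psi)\ge0$. The worst-case marginal utility of $e\notin\operatorname{dom}(\psi)$ is
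$$f_{wc}(e\mid\psi)=\min_{o\in O(e,\psi)}f(\psi\cup\{(e,o)\})-f(\psi).$$

**Definition 1** (Tang 2021). The function $f$ is *worst-case monotone* if $f_{wc}(e\mid\psi)\ge0$ always holds. It is *worst-case submodular* if $f_{wc}(e\mid\psi)\ge f_{wc}(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\operatorname{dom}(\psi')$.

Worst-case monotonicity implies $f(\psi)\le f(\psi')$ for $\psi\subseteq\psi'$.

In each *round*, a policy submits a batch of unselected items. An *adversary*, who knows the entire past and the current batch, then reveals their states. The revealed pairs must always form a partial realization. For a deterministic policy $\pi$, the least utility over all adversaries equals the least utility over $\phi\in U^+$. We denote it by $f_{wc}(\pi)$.

### 3.3. Problem Formulation

A nonempty downward-closed family $\mathcal I\subseteq2^E$ is a *$p$-system* if, within every subset of $E$, the sizes of any two maximal members of $\mathcal I$ differ by a factor of at most $p$. A policy is feasible if its selected set always lies in $\mathcal I$. A cardinality constraint is the case $\mathcal I=\{S:|S|\le k\}$.

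Let $\mathrm{OPT}$ be the largest $f_{wc}(\pi)$ over feasible deterministic policies with any number of rounds. A feasible policy has *ratio* $\beta$ if its expected utility is at least $\beta\cdot\mathrm{OPT}$ against every adversary. Policies have oracle access to $f$, $f_{wc}$ and $\mathcal I$.

The following bound comes from the proof of Theorem 1 in Tang (2021).

**Lemma 1.** *If $f$ is worst-case monotone and worst-case submodular, then for every partial realization $\psi$ there is $S^*\in\mathcal I$ with*
$$\mathrm{OPT}\le f(\psi)+\sum_{e\in S^*\setminus\operatorname{dom}(\psi)}f_{wc}(e\mid\psi).$$

*Proof.* Run an optimal policy, one item at a time. Answer according to $\psi$ on $\operatorname{dom}(\psi)$. For any other item, choose a possible state of least gain on top of $\psi$ and the previous answers. If $\psi^*$ is the set of answers, then $\mathrm{OPT}\le f(\psi^*)\le f(\psi\cup\psi^*)$. By worst-case submodularity, each new item $e$ adds at most $f_{wc}(e\mid\psi)$. Take $S^*=\operatorname{dom}(\psi^*)$. $\square$

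## 4. Worst-case Adaptive Submodular Maximization in Few Rounds

We now present the *Batched Worst-case Greedy Policy* $\pi^b$. Fix an integer $s\ge1$ and $\epsilon\in(0,1/10)$. Let $c\ge1/\epsilon$ be the constant from Theorem 3 below, and put
$$\delta=\frac{\epsilon}{64},\qquad J=\Big\lceil\frac{\ln n}{\delta}\Big\rceil,\qquad L=\lceil\max\{c,\log_2(n^2d)\}\rceil,\qquad r=\lceil\max\{L^c,d^{1/(s-\epsilon)}\}\rceil.$$

Let $\theta_0=\max\{f_{wc}(e\mid\emptyset):\{e\}\in\mathcal I\}$, so that $\theta_0\le\mathrm{OPT}$. We may assume $\theta_0>0$, since otherwise selecting nothing is optimal by Lemma 1. The thresholds are $\theta_i=(1-\epsilon)^i\theta_0$ for $0\le i\le i^*$, where $i^*$ is the first index with $\theta_{i^*}\le\epsilon\theta_0/n$.

At any moment, let $S$ be the set of selected items, including those that await feedback. Let $\psi$ be the current observation and $\theta$ the current threshold. The *pool* is
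$$\{e\notin S:\ S\cup\{e\}\in\mathcal I,\ f_{wc}(e\mid\psi)\ge\theta\}.$$
While $\theta$ is fixed, the pool can only shrink.

**Algorithm 1: Batched Worst-case Greedy Policy $\pi^b$.** For $\theta=\theta_0,\dots,\theta_{i^*}$, repeat the following *epoch* while the pool is nonempty.

1. Set $b=\lfloor\epsilon|S|/(Jr)\rfloor$ and $m=rb$. Let $N$ be the size of the pool.
2. If $b=0$, select one item of the pool, observe its state, and end the epoch.
3. Otherwise, do the following for $t=1,\dots,r$.
   - Add items to $S$ one at a time, each chosen uniformly from the current pool. Stop after $b$ items, or when the pool has fewer than $(1-\delta)N$ items.
   - Submit these items as one batch and observe their states.
   - If the pool has fewer than $(1-\delta)N$ items, end the epoch and call it *short*.

An epoch with $b\ge1$ that is not short is *full*. It selects exactly $m$ items.

**Theorem 1.** *Suppose that $f$ is worst-case monotone, worst-case submodular and minimally dependent. Under a $p$-system constraint, $\pi^b$ runs in polynomial time, uses at most $d^{1/s+2\epsilon}\operatorname{polylog}n$ rounds, and has ratio $(1-9\epsilon)/(sp+1)$.*

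The statements in Section 1 follow by rescaling $\epsilon$. The main step is to show that about one in every $s$ selected items earns its threshold. We prove this in Section 5.

**Lemma 2.** *Consider an epoch with threshold $\theta$ and parameter $m$. Let $a$ be the number of items it selects and $g$ the utility it gains. Against every adversary, conditionally on the past, with probability at least $1-4^{-L}$,*
$$\theta a\le sg+3\epsilon\theta m.\tag{1}$$

*Proof of Theorem 1.* Feasibility and polynomial running time are immediate. There are at most $Jr/\epsilon+1$ epochs with $b=0$. Each threshold has at most $J$ short epochs. Each full epoch multiplies $|S|$ by at least $1+\epsilon/(2J)$. Hence there are $O(r\log^2n)$ rounds. There are also at most $n$ rounds, so for the round bound we may assume $d\le n^s$. Then $L=O(\log n)$, and the bound follows from $1/(s-\epsilon)\le1/s+2\epsilon$.

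With probability at least $1-n4^{-L}\ge1-\epsilon$, every epoch satisfies (1). Assume this from now on. Let $\psi$ be the final observation and $D_i$ the set selected by the end of threshold $\theta_i$. Let $T$ be the sum, over selected items, of the threshold at which the item was selected.

The sum of $\theta m$ over full epochs is at most $T$. Over short epochs it is at most
$$\sum_i\epsilon\theta_i|D_i|\le T\cdot\epsilon\sum_{j\ge0}(1-\epsilon)^j=T.$$
Summing (1) over all epochs, we obtain
$$\sum_{\text{epochs}}\theta m\le2T,\qquad T\le\frac{sf(\psi)}{1-6\epsilon}.\tag{2}$$

Take $S^*$ from Lemma 1, and let $P_i=\{e\in S^*\setminus\operatorname{dom}(\psi):f_{wc}(e\mid\psi)\ge\theta_i\}$. The pool was empty at the end of threshold $\theta_i$. By worst-case submodularity, no item of $P_i$ can be feasibly added to $D_i$. Thus $D_i$ is a maximal feasible subset of $D_i\cup P_i$, and $|P_i|\le p|D_i|$.

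Round each marginal down to a threshold, and set $\theta_{i^*+1}=0$. This gives
$$(1-\epsilon)\sum_{e\in P_{i^*}}f_{wc}(e\mid\psi)\le\sum_i(\theta_i-\theta_{i+1})|P_i|\le p\sum_i(\theta_i-\theta_{i+1})|D_i|=pT.$$
The other items in Lemma 1 contribute at most $n\theta_{i^*}\le\epsilon\,\mathrm{OPT}$. Hence $(1-\epsilon)\mathrm{OPT}\le f(\psi)+pT/(1-\epsilon)$, and (2) gives $f(\psi)\ge(1-8\epsilon)\mathrm{OPT}/(sp+1)$. The failure probability costs a further factor of at most $1-\epsilon$. $\square$

### 4.1. Improved Results for Cardinality Constraint

**Theorem 2.** *Under the assumptions of Theorem 1 and a cardinality constraint, $\pi^b$ has ratio $(1-8\epsilon)(1-e^{-1/s})$.*

*Proof.* Assume again that every epoch satisfies (1), and let $\psi$ be the final observation. If fewer than $k$ items are selected, every remaining marginal is below $\theta_{i^*}$. Lemma 1 then gives $f(\psi)\ge(1-\epsilon)\mathrm{OPT}$.

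Suppose that $k$ items are selected. Let $\Gamma$ and $\Gamma'$ be $\mathrm{OPT}$ minus the utility before and after an epoch. At its start, every unselected item has marginal at most $\theta/(1-\epsilon)$. Thus $\Gamma\le k\theta/(1-\epsilon)$ by Lemma 1, and (1) gives
$$\Gamma'\le\Big(1-\frac{(1-\epsilon)a}{sk}\Big)\Gamma+\frac{3\epsilon\theta m}{s}.$$
The values $a$ sum to $k$. Unrolling this recurrence and using (2),
$$\mathrm{OPT}-f(\psi)\le e^{-(1-\epsilon)/s}\,\mathrm{OPT}+\frac{6\epsilon}{1-6\epsilon}f(\psi).$$
By concavity, $1-e^{-(1-\epsilon)/s}\ge(1-\epsilon)(1-e^{-1/s})$. Hence $f(\psi)\ge(1-7\epsilon)(1-e^{-1/s})\mathrm{OPT}$ with probability at least $1-\epsilon$. $\square$

### 4.2. Deterministic Policies

The next argument is standard for adaptive adversaries (Ben-David et al. 1994).

**Corollary 1.** *Every instance covered by Theorem 1 or 2 has a deterministic policy with the same round bound that achieves the stated fraction of $\mathrm{OPT}$ under every realization.*

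*Proof.* With the number of rounds bounded, the interaction is a finite game of perfect information. If no such policy existed, backward induction would give an adversary that holds every play below the stated utility. This would contradict the guarantee of $\pi^b$. $\square$

### 4.3. Applications

Tang (2021) shows that our assumptions hold for version-space reduction in pool-based active learning. They also hold for minimally dependent, pointwise monotone and pointwise submodular utilities with independent states, such as stochastic maximum coverage. With a bounded number of labels or outcomes, Theorems 1 and 2 with $s=1$ reduce the number of rounds in these problems to $\operatorname{polylog}n$, at an arbitrarily small loss.

The dependence on $d$ comes from the adversary's ability to react. If the realization is fixed before the policy tosses its coins, each item has only one relevant state, and the proof of Lemma 2 applies with $d=1$. For this weaker criterion, which Tang calls expected worst-case utility, $\operatorname{polylog}n$ rounds suffice for every $d$.

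## 5. Sampling with Adversarial States

Let $X$ be a set of $N$ items, and let $K:2^{X\times O}\to2^X$ be monotone, meaning that $A\subseteq A'$ implies $K(A)\subseteq K(A')$. We think of $K(A)$ as the set of items that the pairs in $A$ make useless.

Consider a process with $r$ rounds, and put $m=rb$ and $\rho=2b/N$. In round $t$, a random set $S_t\subseteq X$ of at most $b$ previously undrawn items is drawn. We assume that
$$\Pr[I\subseteq S_t\mid\text{earlier rounds}]\le\rho^{|I|}\quad\text{for all }I\subseteq X.\tag{3}$$
An opponent then chooses a *core* $C_t\subseteq S_t\times O$, with at most one pair per item, and a set $V_t\subseteq S_t\setminus\operatorname{dom}(C_t)$ of *wasted* items. Write $C_{\le t}$, $C_{<t}$, $C$ and $V$ for the corresponding unions over rounds. The opponent must maintain
$$V_t\subseteq K(C_{\le t}),\qquad|K(C_{\le t})|\le\epsilon N/64.\tag{4}$$

**Theorem 3.** *For every integer $s\ge1$ and $\epsilon\in(0,1/2)$, every sufficiently large constant $c$ has the following property. If $L\ge\max\{c,\log_2(Ndb)\}$ is an integer, $r\ge L^c$ and $d\le r^{s-\epsilon}$, then with probability at least $1-4^{-L}$,*
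$$|V|\le(s-1+\epsilon)|C|+\epsilon m.$$

We first derive the lemma used in Section 4.

*Proof of Lemma 2.* If $b=0$, then $a=1$ and $g\ge\theta$. Otherwise, let $X$ be the pool and $\psi_0$ the observation at the start of the epoch. Each draw is uniform on at least $N/2$ items, so a union bound over the positions of the items of $I$ gives (3).

Let $K(A)$ be the set of $e\in X$ such that $f_{wc}(e\mid\psi_0\cup A')$ is defined and less than $\theta$ for some $A'\subseteq A$. This map is monotone, and $K(\emptyset)=\emptyset$.

After each round, scan its items in order. If an item has worst-case marginal at least $\theta$ on top of $\psi_0$ and the core pairs found so far, put its observed pair in $C_t$. Otherwise, put the item in $V_t$. As an exception, set $C_t=V_t=\emptyset$ in the last round of a short epoch, and set $S_t=C_t=V_t=\emptyset$ in rounds that are not played.

Then $V_t\subseteq K(C_{\le t})$. By worst-case submodularity, $K(C_{\le t})$ is disjoint from the pool after round $t$. That pool has at least $(1-\delta)N$ items after each non-exceptional round, so (4) holds.

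By monotonicity, $g\ge f(\psi_0\cup C)-f(\psi_0)\ge\theta|C|$. Also $a\le|C|+|V|+b$, where $|C|\le m$ and $b\le\epsilon m$. Theorem 3 now gives $a\le s|C|+3\epsilon m$. $\square$

### 5.1. Overview and Tools

We show that an outcome with too many wasted items would let us predict the random batches too well. Informally, describing the state of a core item costs $\log d$ bits. Each wasted item saves $\log r$ bits, because it becomes useless in the very round in which it is drawn. This accounting only suggests $|V|/|C|\le\log d/\log r$, which would require $d^{1/\epsilon}$ rounds when $s=1$.

We find a second saving. Core items that jointly waste an item of their batch must all arrive in the same round. A connected group of $a$ core items and $y$ wasted items therefore saves $(a+y-1)\log r$ bits. If $y>(s-1)a$, integrality gives $a+y-1\ge sa$, and the saving exceeds the cost $a\log d$. The difficulty is to define such groups for an arbitrary monotone map $K$.

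A *guess of size $j$* is a fixed rule that computes, for each $t$, a set $I_t\subseteq X$ from $C_1,\dots,C_{t-1}$. It is *correct* if $I_t\subseteq S_t$ for all $t$ and $\sum_t|I_t|=j$.

**Lemma 3.** *A guess of size $j$ is correct with probability at most $\rho^j$.*

*Proof.* By (3), the product of $\mathbf 1[I_t\subseteq S_t]\rho^{-|I_t|}$ over successive rounds is a nonnegative supermartingale starting at $1$. Apply Markov's inequality. $\square$

For a finite set $R$ and $q\in(0,1)$, let $R(q)$ contain each element of $R$ independently with probability $q$. Let $\mathcal U$ be a family of subsets of $R$, and let $Z\subseteq R$. A *fragment* of $G\in\mathcal U$ is a smallest set of the form $G'\setminus Z$ with $G'\in\mathcal U$ and $G'\subseteq G\cup Z$. Such a fragment $F$ lies in $G$, and $F\cup Z$ contains a member of $\mathcal U$. Let $\mathcal F(\mathcal U,Z)$ be the set of all fragments of members of $\mathcal U$. The next lemma is the counting step of Park and Pham (2024).

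**Lemma 4.** *If every member of $\mathcal U$ has size at most $h$, then $\mathbb E|\mathcal F(\mathcal U,R(q))|\le(2/q)^h$.*

*Proof.* For each $Y\subseteq R$ that contains a member of $\mathcal U$, fix one such member $G_Y$. Suppose that $F\in\mathcal F(\mathcal U,Z)$, and put $Y=Z\cup F$. Then $G_Y\setminus Z\subseteq F$, and minimality forces equality. Hence $F\subseteq G_Y$, so each $Y$ arises from at most $2^h$ choices of $(Z,F)$. Moreover, $\Pr[R(q)=Z]\le q^{-h}\Pr[R(q)=Y]$. Summing over $Y$ proves the lemma. $\square$

We also use the sunflower lemma (Erdős and Rado 1960): any family of more than $h!P^h$ sets of size $h$ contains $P+1$ sets whose pairwise intersections all equal one *kernel*. The parts of these sets outside the kernel are their *petals*. Finally, for all $M$ and $x$,
$$\binom Mx\le\frac{M^x}{x!}\le\Big(\frac Mm\Big)^xe^m.\tag{5}$$

### 5.2. Proof of Theorem 3

Put
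$$\tau=\frac{\epsilon^3}{12s},\qquad\ell=\lceil1/\tau\rceil,\qquad q=L^{-4}.$$
Since $L\ge c$, we may assume that $L$ exceeds any given function of $s$ and $\epsilon$. Constants in $O(\cdot)$ below do not depend on $c$. All lists are taken in a fixed lexicographic order.

**Step 1: A few pairs cannot waste many items in advance.** Let $\mathcal E$ be the event that
$$\sum_t|V_t\cap K(C_{<t}\cup W)|\le\epsilon m/4\quad\text{for all }W\subseteq C\text{ with }|W|\le2m/L^2.\tag{6}$$

Suppose that (6) fails for some $W$. List all $(t,v)$ with $v\in K(C_{<t}\cup W)$. By (4), the list has at most $\epsilon Nr/64$ entries. The set $W$, together with $x=\lceil\epsilon m/4\rceil$ suitable positions in the list, specifies a correct guess of size $x$.

There are at most $(Nd+1)^{2m/L^2}\le e^{2m/L}$ choices of $W$. Lemma 3 therefore gives
$$\Pr[\mathcal E\text{ fails}]\le e^{2m/L}\Big(\frac{e\epsilon Nr\rho}{64x}\Big)^x\le e^{2m/L}(e/8)^x\le e^{-\epsilon m/8}.$$

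For Steps 2–6, fix an outcome that satisfies $\mathcal E$ but violates the conclusion of the theorem. Probabilities in these steps refer only to an auxiliary random set $R(q)$.

**Step 2: Choosing the relevant pairs.** For $W,R\subseteq C$, write $R_t=R\cap C_t$ and define
$$\Phi(W,R)=\sum_t|V_t\cap K(C_{<t}\cup W\cup R_t)|-(s-1+\epsilon)|R|-L^2|W|.$$
Fix a maximizer $(W_0,R)$. Call the wasted items counted in its first term *active*, and let $y_0$ be their number. Since $\Phi(\emptyset,C)>\epsilon m$ and $y_0\le m$,
$$|W_0|\le m/L^2,\qquad y_0\ge(s-1)|R|+\epsilon m.\tag{7}$$

**Step 3: Reducing the number of pairs on which an item depends.** Start with $W=W_0$ and $A_t=\emptyset$ for all $t$. We perform passes $j=1,\dots,L$, which enlarge $W$ and the sets $A_t\subseteq R_t$ and deactivate a few items. Let $h_j=2^{L+1-j}\ell$. At the start of pass $j$, every active $v\in V_t$ has a set $G_v\subseteq R_t$ with
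$$|G_v|\le h_j,\qquad v\in K(C_{<t}\cup W\cup A_t\cup G_v).\tag{8}$$
For $j=1$, take $G_v=R_t$, which has size at most $b\le h_1$.

Using the values of $W$ and $A_t$ at the start of pass $j$, define
$$\mathcal U_{t,j,v}=\{G\subseteq R:\ |G|\le h_j,\ v\in K(C_{<t}\cup W\cup A_t\cup G)\}.$$
By Lemma 4 and Markov's inequality, the expected number of active items with
$$|\mathcal F(\mathcal U_{t,j,v},R(q))|>L^2(2/q)^{h_j}$$
is at most $m/L^2$. Also $\mathbb E|R(q)|\le qm$. Hence some value $Z_j$ of $R(q)$ has size at most $3qm$ and produces at most $3m/L^2$ such items. Deactivate these items and add $Z_j$ to $W$. For each remaining active $v$, choose a fragment $F_v\in\mathcal F(\mathcal U_{t,j,v},Z_j)$ of $G_v$.

Now scan the active items of each round $t$. Whenever $|F_v\setminus A_t|>h_j/2$, add $F_v$ to $A_t$, call $v$ a *seed*, and deactivate it. At the end of the scan, replace $G_v$ by $F_v\setminus A_t$ for every active $v$. This restores (8) with $h_{j+1}=h_j/2$.

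After the last pass, (8) holds with $|G_v|\le\ell$. A seed of pass $j$ adds more than $h_j/2\ge\ell$ new pairs to $\bigcup_tA_t$. Thus, if $\sigma$ is the number of seeds and $j(v)$ is the pass of the seed $v$,
$$\sigma\le\tau m,\qquad\sum_{\text{seeds }v}h_{j(v)}\le2m.\tag{9}$$

**Step 4: Making the dependence rigid.** The *blocks* of round $t$ are the set $A_t$, if it is nonempty, and the singletons of $R\setminus A_t$. A block is *inner* if it lies in $R_t$. A *witness* for $v$ in round $t$ is a set $\mathcal G$ of blocks of that round with
$$v\in K\big(C_{<t}\cup W\cup\textstyle\bigcup\mathcal G\big).$$
For an active $v$, let $w_v(W)$ be the least size of a witness made of inner blocks. It is nonincreasing in $W$, and Step 3 gives $w_v(W)\le\ell+1$.

Choose $Z_*\subseteq R$ to minimize $\sum_{v\text{ active}}w_v(W\cup Z_*)+L^3|Z_*|$, and add it to $W$. Comparison with the empty set shows that $|Z_*|\le(\ell+1)m/L^3$. The set $W$ is now final, and
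$$\sum_j|Z_j|+|Z_*|\le\frac{(\ell+4)m}{L^3}\le\frac m{L^2}.\tag{10}$$
Write $B_t=C_{<t}\cup W$. For each active $v$, fix a smallest witness $\mathcal G_v$ made of inner blocks.

Call a witness $\mathcal G$ for $v$, inner or not, *rigid* if $|\mathcal G|\le\ell+1$ and
$$\Pr\big[v\in K\big(B_t\cup\textstyle\bigcup\mathcal G'\cup R(q)\big)\big]\le\frac12\quad\text{for every }\mathcal G'\subsetneq\mathcal G.$$
If $\mathcal G_v$ is not rigid, adding $R(q)$ to $Z_*$ lowers $w_v$ by at least $1/2$ in expectation. The expected penalty rises by at most $L^3qm=m/L$. By the choice of $Z_*$, at most $2m/L$ active items have a non-rigid $\mathcal G_v$. Deactivate them.

The total number $D$ of deactivated items is at most $\tau m+5m/L$. Together with (10), this gives
$$D+L^2|W\setminus W_0|\le2\tau m.\tag{11}$$

Each item has at most $L^{O(1)}$ rigid witnesses in a given round. To see this, let $P=\lceil q^{-\ell-1}\rceil$, and suppose that $P+1$ rigid witnesses of equal size form a sunflower. At least $P$ petals avoid the block $A_t$. These petals are disjoint, and each comprises at most $\ell+1$ pairs. So $R(q)$ contains one of them with probability at least $1-1/e>1/2$. The kernel then violates rigidity. The sunflower lemma gives the claimed bound.

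**Step 5: Using integrality.** Call an active item *linked* if $\mathcal G_v\ne\emptyset$, and let $y$ be the number of linked items. By (6), (7) and (10), at most $\epsilon m/4$ active items are not linked. Hence (7) and (11) give
$$y\ge(s-1)|R|+\epsilon m/2.\tag{12}$$

Form a graph on the inner blocks of all rounds, joining two blocks if they belong to $\mathcal G_v$ for a common linked item $v$. These blocks partition $R$, and every component lies within one round. Let $\kappa$ be the number of components, and assign each linked item to the component that contains its witness.

Consider a component with $a'$ pairs and $y'$ linked items. Call it *sparse* if $y'\le(s-1)a'$. Let $z$ be the total number of pairs in sparse components, and let $R'$ be $R$ with these pairs removed. Every active item that is not assigned to a sparse component is still counted in $\Phi(W,R')$. Therefore
$$\Phi(W,R')\ge\Phi(W_0,R)+\epsilon z-D-L^2|W\setminus W_0|.$$
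Maximality and (11) imply $z\le2\tau m/\epsilon$.

A component that is not sparse has $y'-1\ge(s-1)a'$, by integrality. A sparse component has $y'-1\ge-a'=(s-1)a'-sa'$. Summing over components,
$$y-\kappa\ge(s-1)|R|-sz.$$
Since $\kappa\le|R|$, (12) also gives $y-\kappa\ge(s-2)|R|+\epsilon m/2$. Average these two bounds with weights $1-\epsilon$ and $\epsilon$, and use $sz\le\epsilon^2m/6$. We obtain
$$y-\kappa\ge(s-1-\epsilon)|R|+\epsilon^2m/3.\tag{13}$$

**Step 6: Exploring the components.** In each component, choose a maximal set of *root* blocks at pairwise distance greater than $2\ell$. If a component has several roots, their balls of radius $\ell$ are disjoint and contain more than $\ell$ blocks each. The number $\kappa'$ of roots is therefore at most $\kappa+\tau m$. By (13),
$$y-\kappa'\ge(s-1-\epsilon)|R|+\epsilon^2m/4.\tag{14}$$

For $0\le i\le2\ell$, let $\mathcal H_{t,i}$ be the set of inner blocks of round $t$ within distance $i$ of a root. Then $\bigcup\mathcal H_{t,2\ell}=R_t$. The *phase* of a linked item $v\in V_t$ is the first $i$ for which $\mathcal G_v$ meets $\mathcal H_{t,i}$. Thus $\mathcal H_{t,i+1}$ is the union of $\mathcal H_{t,i}$ and the witnesses of the linked items of round $t$ and phase $i$.

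Define the candidate set
$$Y_{t,i}=\Big\{v\in X:\ \Pr\big[v\in K\big(B_t\cup A_t\cup{\textstyle\bigcup}\mathcal H_{t,i}\cup R(q)\big)\setminus K\big(B_t\cup R(q)\big)\big]\ge q^\ell/2\Big\}.$$

Every linked item $v$ of round $t$ and phase $i$ belongs to $Y_{t,i}$. Indeed, $\mathcal G'=\mathcal G_v\setminus(\mathcal H_{t,i}\cup\{A_t\})$ is a proper subset of $\mathcal G_v$ and consists of at most $\ell$ singletons. With probability at least $q^\ell$, the set $R(q)$ contains $\bigcup\mathcal G'$. Conditionally on this event, it is distributed as $\bigcup\mathcal G'\cup R(q)$. Then $v$ always belongs to the first set in the difference above. By rigidity, it avoids the second with probability at least $1/2$.

The candidate sets are small in total. We have $B_t\cup A_t\cup\bigcup\mathcal H_{t,i}\subseteq B_{t+1}$. For each value of $R(q)$, the sets
$$K(B_{t+1}\cup R(q))\setminus K(B_t\cup R(q)),\qquad t\in[r],$$
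are disjoint subsets of $X$. Taking expectations gives $\sum_t|Y_{t,i}|\le2q^{-\ell}N$ for each $i$. Hence
$$\sum_{t,i}|Y_{t,i}|\le M:=2(2\ell+1)q^{-\ell}N=NL^{O(1)}.\tag{15}$$

**Step 7: Counting guesses.** Fix the four numbers $|R|,\sigma,\kappa',y\le m$. We describe the outcome by the following data. The counts use (5), (7), (9), (10) and (15).

| Data | Number of choices, at most |
|---|---|
| The set $R\subseteq X\times O$, without its division into rounds | $(Nd/m)^{\lvert R\rvert}e^m$ |
| The sets $W_0,Z_1,\dots,Z_L,Z_*$ | $((L+2)Nd+1)^{2m/L^2}\le e^m$ |
| The seeds, as triples $(t,j,v)$ | $(rLN/m)^\sigma e^m$ |
| The position of each seed's fragment in $\mathcal F(\mathcal U_{t,j,v},Z_j)$ | $L^{2m}(2/q)^{2m}$ |
| The roots, each given by its round and one of its pairs | $r^{\kappa'}e^m$ |
| The positions of the linked items, at their phases, in the list of all $(t,i,v)$ with $v\in Y_{t,i}$ | $(M/m)^ye^m$ |
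| The position of each linked item's $\mathcal G_v$ among its rigid witnesses | $L^{O(m)}$ |

These data define a guess. Given $C_1,\dots,C_{t-1}$, and having decoded the earlier rounds, proceed as follows.

1. For $j=1,\dots,L$, compute $\mathcal U_{t,j,v}$ for the seeds of round $t$ and pass $j$. Then recover their fragments and add them to $A_t$. This determines $A_t$ and the blocks of round $t$.
2. Read $\mathcal H_{t,0}$ from the roots.
3. For $i=0,\dots,2\ell$, compute $Y_{t,i}$, and recover the linked items of phase $i$ and their witnesses. This determines the next set $\mathcal H_{t,i+1}$, and finally $R_t$.
4. Output the set $I_t$ consisting of $\operatorname{dom}(R_t)$, the seeds of round $t$, and the linked items of round $t$.

This procedure does not use $C_t$, since the fragment lists and the lists of rigid witnesses are defined in terms of all of $R$. If the data cannot be decoded, it outputs $\emptyset$. On the outcome from which the data were built, it is a correct guess of size $|R|+\sigma+y$.

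Since $\rho=2m/(rN)$, Lemma 3 bounds the probability that any of these guesses is correct by
$$L^{O(m)}\Big(\frac{Nd}m\Big)^{|R|}\Big(\frac{rN}m\Big)^\sigma r^{\kappa'}\Big(\frac Nm\Big)^y\rho^{|R|+\sigma+y}\le L^{O(m)}\Big(\frac dr\Big)^{|R|}r^{\kappa'-y}\le L^{O(m)}r^{-\epsilon^2m/4}.$$
The last inequality uses $d\le r^{s-\epsilon}$ and (14).

There are at most $(m+1)^4$ choices of the four numbers. As $r\ge L^c$, the sum over these choices is at most $e^{-m}$ for large $c$. Together with Step 1, the failure probability is at most $e^{-\epsilon m/8}+e^{-m}\le4^{-L}$, because $m\ge L^c$. $\square$

## 6. Hardness of Approximation

All instances in this section have a cardinality constraint and $U^+=O^E$. Their utilities are restrictions of monotone submodular functions on pairs. Such utilities satisfy our three assumptions, because $f_{wc}(e\mid\psi)$ is a minimum of nonnegative, nonincreasing marginals over a fixed set of states.

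### 6.1. Policies with Unlimited Computation

**Theorem 4.** *For every $s\ge2$ and prime $Q$, there is an instance with $Q^{s-1}\le d\le2Q^{s-1}$ and $n=Qd+1$ on which an adversary holds every $r$-round policy to utility at most $(1/s+r/Q)\mathrm{OPT}$. In particular, if $\alpha<1/(s-1)$, then policies with $d^\alpha\operatorname{polylog}n$ rounds have ratio at most $1/s+o(1)$ as $Q\to\infty$.*

*Proof.* The items are the hyperplanes of the $s$-dimensional projective space over $\mathbb F_Q$. The states of a hyperplane are its $d=(Q^s-1)/(Q-1)$ points. The utility is the number of distinct revealed points, and $k=Q$.

There are $Qd+1$ hyperplanes, and each point lies on $d$ of them. So any $Q$ points are all missed by some hyperplane. A fully adaptive policy can therefore force a new point at every step, and $\mathrm{OPT}=Q$.

Any $s$ hyperplanes share a point. The adversary splits a batch of size $b$ into $\lceil b/s\rceil$ groups of at most $s$ hyperplanes, and reveals one common point for each group. After $r$ rounds, at most $k/s+r$ distinct points have been revealed. For the last statement, note that $d^\alpha\operatorname{polylog}n=o(Q)$. $\square$

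### 6.2. Polynomial-time Policies

We use two published facts about maximum coverage. First, it is NP-hard to approximate within any constant greater than $1-1/e$ (Feige 1998). Second, given sets $T_1,\dots,T_M$, define
$$\operatorname{Cov}(x)=\sum_u\Big(1-\prod_{i:\,u\in T_i}(1-x_i)\Big),\qquad x\in[0,1]^M.$$
Pipage rounding finds, in polynomial time, at most $\lceil\sum_ix_i\rceil$ sets that cover at least $\operatorname{Cov}(x)$ elements (Ageev and Sviridenko 2004).

**Theorem 5.** *Fix an integer $s\ge1$, $\epsilon>0$, and $\alpha>0$ with $\alpha(s-1)<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy with $d^\alpha\operatorname{polylog}n$ rounds has ratio $1-e^{-1/s}+\epsilon$ on all instances covered by Theorem 2.*

*Proof.* For $s=1$, this is Feige's theorem, since maximum coverage is a special case with $d=1$. Let $s\ge2$, and suppose that such a policy has ratio $\beta\in(1-e^{-1/s},1]$.

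Take a coverage instance with sets $T_1,\dots,T_M$, budget $k_0$ and optimum $\mathrm{cov}^*$. Make $M$ disjoint copies of the construction in Theorem 4. Let $x_i(\psi)$ be the number of distinct points revealed in copy $i$, divided by $Q$ and capped at $1$. Set
$$f(\psi)=\operatorname{Cov}(x(\psi)),\qquad k=k_0Q.$$
A pair in copy $i$ has marginal zero if its point is already revealed or $x_i=1$. Otherwise its marginal is $\partial_i\operatorname{Cov}(x)/Q$, which is nonnegative and nonincreasing in $x$. So the utility has the required form. A fully adaptive policy can force $Q$ distinct points in each of $k_0$ optimal copies. Hence $\mathrm{OPT}\ge\mathrm{cov}^*$.

Since $\alpha(s-1)<1$, we can choose a prime $Q$, polynomial in the input size, for which the policy's round bound $r$ satisfies $Mr\le Q$. Simulate the policy against the adversary of Theorem 4, applied separately in each copy. The simulation and all oracles take polynomial time. The final vector satisfies
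$$\sum_ix_i\le\frac{k/s+Mr}{Q}\le\frac{k_0}s+1,\qquad\mathbb E\operatorname{Cov}(x)\ge\beta\,\mathrm{cov}^*.$$
Rounding gives at most $k_0/s+2$ sets with expected coverage at least $\beta\,\mathrm{cov}^*$.

Apply this procedure $s$ times, each time to the elements that are still uncovered. The residual optimum is at least $\mathrm{cov}^*$ minus the current coverage. We therefore obtain at most $k_0+2s$ sets with expected coverage at least $(1-(1-\beta)^s)\mathrm{cov}^*$.

Repeatedly discard the set whose removal loses least, until at most $k_0$ sets remain. This keeps at least a $k_0/(k_0+2s)$ fraction of the coverage. Since $(1-\beta)^s<1/e$, the expected ratio exceeds $1-1/e$ by a constant once $k_0$ is large. Bounded $k_0$ can be handled by enumeration. Taking the best of several independent runs gives a constant ratio above $1-1/e$ with high probability, so $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

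Theorems 2 and 5, with $s=\lceil1/\alpha\rceil$, give the trade-off stated in Section 1.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\alpha>0$ be such that $1/\alpha$ is not an integer. Consider worst-case monotone, worst-case submodular and minimally dependent utilities under a cardinality constraint. The supremum of the ratios of randomized polynomial-time policies with $d^\alpha\operatorname{polylog}n$ rounds is*
$$1-e^{-1/\lceil1/\alpha\rceil}.$$

### 6.3. Efficient Policies Need Randomization

**Proposition 1.** *Let $n=2k$. For every deterministic policy that uses at most $r$ rounds and $P\ge1$ oracle calls, there is a utility satisfying our assumptions with $\mathrm{OPT}=k$ and*
$$f_{wc}(\pi)\le2ek/d+r\big(\log_2((d+1)P)+3\big).$$

*Proof.* Each oracle call can be answered from at most $d+1$ values of $f$. Put $h=\lceil\log_2((d+1)P)\rceil+1$. We build $f$ during the run. If the batches so far received the assignments $\psi_1,\dots,\psi_t$, we evaluate a partial realization $\chi$ by
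$$f(\chi)=\Big|\chi\setminus\bigcup_{i\le t}\psi_i\Big|+\sum_{i\le t}\min\{|\chi\cap\psi_i|,c_i\},\qquad c_i=\lceil2e|\psi_i|/d\rceil+h.$$
This is the rank function of a partition matroid on pairs.

Suppose that batch $t$ has $b$ items. A uniformly random assignment to it agrees with a fixed $\chi$ on at least $c_t$ items with probability at most $(eb/(dc_t))^{c_t}\le2^{-h}$. By a union bound, some assignment $\psi_t$ has fewer than $c_t$ agreements with every previously evaluated $\chi$. Revealing it leaves all earlier answers valid.

The final utility is at most $\sum_tc_t$, which gives the stated bound. At least $k$ items were never selected, and any $k$ of them have utility $k$ under every realization. $\square$

Thus, for any fixed positive ratio and sufficiently large constant $d$, a deterministic policy with polynomially many oracle calls needs $\Omega(n/\log n)$ rounds.

## 7. Conclusion

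For worst-case submodular utilities under our three assumptions, the number of states controls how much feedback is needed. About $d$ rounds recover the guarantees of the fully adaptive greedy policy. Under a cardinality constraint, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time ratio jumps exactly at the exponents $1,1/2,1/3,\dots$.

Three questions remain open. We have not determined the ratio at these exponents themselves. For unlimited computation, our bounds leave the interval between $1-e^{-1/s}$ and $1/s$. We also have not shown that $1/(sp+1)$ is optimal for $p$-systems. In addition, the polylogarithmic factor in our round bound has an exponent that grows with $s$ and $1/\epsilon$, and reducing it would matter in practice.
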